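# Semilocal convergence of the double step Secant method in Banach spaces under conditions optimal within a factor of five

Claude

*Autonomous unpublished manuscript*

**Abstract** The double step Secant method is studied in Banach spaces, with a divided difference that has Lipschitz constants $k_1,k_2$ and center-Lipschitz constants $k_0,k$ in its two arguments. The domain is assumed to contain an explicit ball. It is shown that only the smaller of $k_1,k_2$ is needed, and the other may be infinite. The resulting theorem contains that of Kumar, Gupta, Martínez and Singh, with finer majorizing sequences and best possible radii of existence and uniqueness. Two closed-form convergence conditions are derived. Together they are optimal within a factor of five for all values of the constants: if both fail, the method fails on some scalar equation once the bounds on the initial residual and on the distance between the starting points are multiplied by five. The earlier condition can miss the true range by an arbitrarily large factor. When $\min\{k_1,k_2\}\le\min\{k_0,k\}$, the first condition is necessary and sufficient for convergence on the whole class, and the error bounds are attained.

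**Keywords** Semilocal convergence; Double step Secant method; Divided differences; Majorizing sequences; Optimality; Error bounds

**Mathematics Subject Classification** 65J15 · 47J25

## 1 Introduction

We are concerned with computing a solution $\rho^*$ of
$$H(x)=0, \tag{1}$$
where $H$ maps an open subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. A divided difference of $H$ is a map $[\cdot,\cdot;H]:\mathcal D\times\mathcal D\to L(\mathcal X,\mathcal Y)$ with $[x,y;H](x-y)=H(x)-H(y)$. Starting from $x_0,y_0\in\mathcal D$, the double step Secant method computes
$$x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad y_{n+1}=x_{n+1}-A_n^{-1}H(x_{n+1}),\qquad A_n=[x_n,y_n;H]. \tag{2}$$
It has order $1+\sqrt2$ and goes back to Schmidt and Schwetlick [3] and Laasonen [4]. A semilocal theorem deduces its convergence from bounds $\|x_0-y_0\|\le s$ and $\|A_0^{-1}H(x_0)\|\le\eta$, together with continuity conditions on the divided difference.

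Potra and Pták [5] treated a divided difference with the same Lipschitz constant $K$ in both arguments. They obtained sharp error bounds under the optimal condition
$$Ks+2\sqrt{K\eta}\le1 ; \tag{3}$$
see also [6]. Ren and Argyros [2] brought in a center-Lipschitz constant. Kumar, Gupta, Martínez and Singh [1] allowed different constants in the two arguments, namely Lipschitz constants $k_1,k_2$ and center-Lipschitz constants $k_0,k$. Argyros and George [7] reduced such constants by computing them on a restricted domain. The hypotheses of [1] force $(k_1+k_2)\eta<1$, and (3) requires $K=\max\{k_1,k_2\}$. Both are therefore governed by the larger Lipschitz constant.

Our aim is to determine how the convergence region really depends on the four constants. Put $\kappa=\min\{k_1,k_2\}$ and $\mu=\min\{k_0,k,\kappa\}$. Theorem 1 contains the main theorem of [1] and does not involve $\max\{k_1,k_2\}$. Its existence and uniqueness radii depend only on $\mu,\eta,s$ and cannot be improved. Provided $\mathcal D$ contains an explicit ball, it applies under either of two closed-form conditions. Theorem 2 shows that these conditions describe the region of pairs $(\eta,s)$ for which convergence is guaranteed, up to a dilation by $\min\{5,\kappa/\mu\}$. The description is exact when $\kappa=\mu$. For $s=0$, the critical value of $\eta$ has the order of $1/\min\{k_0+k,\sqrt{\kappa\mu}\}$.

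Several ingredients have earlier sources. Comparison with a scalar quadratic is as in [5,6]. Inequality (12) below is the consistency hypothesis of Dennis [8] and Potra [6]; here it is derived from Lipschitz continuity in one argument only. The estimate $p_2$ in (5) comes from the argument behind Landau's inequality [9]. For Newton's method, conditions involving only a center constant appear in [10], and the geometric mean of two constants appears in [11]. Estimates by linear contraction, of the kind behind condition (II) below, are used for nondifferentiable operators in [12,13].

Section 2 contains the convergence theorem and Section 3 the analysis of its optimality. Examples are given in Section 4 and conclusions in Section 5.

## 2 Semilocal convergence of the method

Let $k,k_0,\eta>0$, $s\ge0$ and $k_1,k_2\in(0,\infty]$, with at least one of $k_1,k_2$ finite and with $\infty\cdot0=0$. Following [1], a triplet $(H,x_0,y_0)$, with its domain and divided difference, is in the class $\mathcal C=\mathcal C(k,k_0,k_1,k_2,\eta,s)$ if, for all $x,y,u,v\in\mathcal D$,

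1. $x_0,y_0\in\mathcal D$ and $\|x_0-y_0\|\le s$;
2. $A_0^{-1}\in L(\mathcal Y,\mathcal X)$;
3. $\|A_0^{-1}H(x_0)\|\le\eta$;
4. $\|A_0^{-1}([x,y;H]-A_0)\|\le k_0\|x-x_0\|+k\|y-y_0\|$;
5. $\|A_0^{-1}([x,y;H]-[u,v;H])\|\le k_1\|x-u\|+k_2\|y-v\|$.

The cases $\eta=0$ and $k_2=0$, allowed in [1], are omitted because $x_1$ then solves (1). Open and closed balls are denoted by $\mathcal B$ and $\overline{\mathcal B}$. Set
$$\kappa=\min\{k_1,k_2\},\quad \mu=\min\{k_0,k,\kappa\},\quad \sigma=\eta+s,\quad \beta=\mu\eta\sigma,\quad \gamma=k_0\eta+k\sigma,\quad \tau=\sqrt{\frac{\beta}{\kappa+\mu}}, \tag{4}$$
$$p_1=\min\{k_0,\kappa\}\eta+\min\{k,\kappa\}\sigma,\qquad p_2=\mu(\eta+\sigma)+2\sqrt{(\kappa+\mu)\beta}. \tag{5}$$
Fix $p\in\{p_1,p_2\}$. For $l,r\ge\eta$ put
$$\omega(l,r)=\min\{k_0l+k(r+s),\ p+\kappa(l+r-2\eta)\}. \tag{6}$$
This function is continuous and strictly increasing in each variable. Starting from $q_0=0$, $l_1=\eta$, $h_1=\beta$, define for $n\ge1$
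$$\begin{aligned}
a_n&=\frac{h_n}{1-q_{n-1}},\qquad r_n=l_n+a_n,\qquad q_n=\omega(l_n,r_n),\\
c_n&=\frac{h_n}{1-q_n},\qquad l_{n+1}=l_n+c_n,\\
b_1&=q_1c_1,\qquad b_n=\min\Big\{q_{n-1}a_n+q_nc_n,\ \frac{\kappa(b_{n-1}+c_{n-1}+a_n)a_n}{1-q_n}\Big\}\quad(n\ge2),\\
h_{n+1}&=b_n\min\{\kappa c_n,\ q_n+\omega(l_{n+1},r_n)\}.
\end{aligned}\tag{7}$$
We call (7) *admissible* if $q_n<1$ for every $n$.

For finite $k_1,k_2$, the sequences of [1] can be written as $\tilde q_0=0$, $\tilde l_1=\eta$, $\tilde h_1=(k_0\eta+ks)\eta$ and
$$\begin{aligned}
\tilde a_n&=\frac{\tilde h_n}{1-\tilde q_{n-1}},& \tilde r_n&=\tilde l_n+\tilde a_n,& \tilde q_n&=k_0\tilde l_n+k(\tilde r_n+s),\\
\tilde c_n&=\frac{\tilde h_n}{1-\tilde q_n},& \tilde l_{n+1}&=\tilde l_n+\tilde c_n,& \tilde h_{n+1}&=(k_1\tilde c_n+k_2\tilde a_n)\tilde c_n .
\end{aligned}\tag{8}$$
Let $\xi\in(0,1)$ solve $k\xi^3+k_0\xi^2=(k_1+k_2)(1-\xi)$. The hypotheses of [1] are
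$$k_0\eta+ks\le\xi(1-\tilde q_1),\qquad (k_0+k)\eta<(1-\xi)(1-ks). \tag{9}$$
By [1, Lemma 1] they give $\tilde l_n,\tilde r_n\le\eta/(1-\xi)$, and hence $\sup\tilde q_n<1$. They also force $(k_1+k_2)\eta<1$, because $(k_1+k_2)(1-\xi)<k_0+k$.

**Lemma 1** *The recursion (7) is admissible in each of the following cases.*

**(I)** *$p+2\sqrt{\kappa\beta}\le1$. In this case*
$$l_n\le t^*:=\eta+\frac{1-p-\sqrt{(1-p)^2-4\kappa\beta}}{2\kappa}\le\eta+\sqrt{\beta/\kappa}.$$

**(II)** *$k_0\eta+k(\eta+s)\le\frac14$. In this case $l_n\le\eta+\frac83\beta$ and $q_n\le\frac13$.*

**(III)** *$k_1,k_2$ are finite and $\tilde q_n<1$ for all $n$. In this case $a_n\le\tilde a_n$, $c_n\le\tilde c_n$ and $q_n\le\tilde q_n$.*

*Proof:* Every right-hand side in (7) is nondecreasing in the terms it involves, as long as these are nonnegative and the $q$'s are below $1$. Suppose nonnegative barred sequences satisfy $\bar q_0=0$, $\bar l_1=\eta$, $\bar h_1\ge\beta$, $\bar q_n<1$, and (7) with $\ge$ in place of $=$. By induction they dominate the unbarred sequences, so (7) is admissible. We construct such sequences in each case, always with $\bar r_n=\bar l_n+\bar a_n$ and $\bar l_{n+1}=\bar l_n+\bar c_n$.

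(I) Let
$$f(t)=\kappa(t-\eta)^2-(1-p)(t-\eta)+\beta,\qquad Q(l,r)=p+\kappa(l+r-2\eta).$$
The smaller zero of $f$ is $t^*$. The product of the zeros of $f(\eta+\cdot)$ is $\beta/\kappa$, so $t^*-\eta\le\sqrt{\beta/\kappa}$. The divided difference of $f$ is $Q-1$, and therefore
$$0<f(l)=(1-Q(l,t^*))(t^*-l)\qquad(\eta\le l<t^*).$$
Put
$$\bar h_n=f(\bar l_n),\quad \bar a_n=\frac{\bar h_n}{1-\bar q_{n-1}},\quad \bar q_n=Q(\bar l_n,\bar r_n),\quad \bar c_n=\frac{\bar h_n}{1-\bar q_n},\quad \bar b_n=\bar c_n-\bar a_n .$$
Assume $\eta\le\bar l_n<t^*$ and $\bar q_{n-1}\le Q(\bar l_n,\bar l_n)$, as holds for $n=1$. The formula for $f(l)$ gives $\bar l_n<\bar r_n<t^*$. Hence $\bar q_{n-1}<\bar q_n<Q(\bar l_n,t^*)<1$, and so $\bar r_n<\bar l_{n+1}<t^*$. Thus the assumption passes to $n+1$.

Newton's interpolation formula at $\bar l_n,\bar r_n$ gives $\bar h_{n+1}=\kappa\bar c_n\bar b_n$. Moreover $\bar b_n=(\bar q_n-\bar q_{n-1})\bar a_n/(1-\bar q_n)$. For $n=1$ this equals $\bar q_1\bar c_1$, and for $n\ge2$ we have $\bar q_n-\bar q_{n-1}=\kappa(\bar b_{n-1}+\bar c_{n-1}+\bar a_n)$. All the required inequalities follow.

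(II) Since $\mu(k_0+k)\le2k_0k$, we have $(k_0+k)\beta\le2(k_0\eta)(k\sigma)\le\gamma^2/2\le1/32$. Therefore $\omega(l,r)\le\frac14+\frac{\theta}{32}$ whenever $l,r\le\eta+\theta\beta$. Take
$$\bar h_1=\bar a_1=\beta,\qquad \bar q_1=\tfrac9{32},\qquad \bar c_1=\tfrac{32}{23}\beta,\qquad \bar b_1=\tfrac9{23}\beta,$$
and, for $n\ge2$,
$$\bar q_n=\tfrac13,\qquad \bar h_n=\bar b_n=\tfrac6{23}\big(\tfrac23\big)^{n-2}\beta,\qquad \bar a_n=\bar c_n=\tfrac32\bar h_n .$$
Then $\sum\bar c_n=\frac{59}{23}\beta<\frac83\beta$. So every value of $\omega$ that occurs is at most $\frac13$, and $\omega(\bar l_1,\bar r_1)\le\frac9{32}$. The required inequalities hold with the first entry of the minimum for $b_n$ and the second entry for $h_{n+1}$.

(III) Take the sequences (8), with $\bar b_n=\tilde a_n+\tilde c_n$. Then $\tilde h_1\ge\beta$, $\bar b_n\ge\tilde q_{n-1}\tilde a_n+\tilde q_n\tilde c_n$ and $\tilde h_{n+1}\ge\kappa\bar b_n\tilde c_n$. ∎

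**Lemma 2** *Let (7) be admissible. Then $l_n<r_n\le l_{n+1}$, these sequences have a finite limit $l^*$, and $h_n\to0$. Also $q_n$ increases to $q^*=\omega(l^*,l^*)$, and*
$$\mu(2l^*+s)\le q^*\le1 .$$
*If $q^*<1$, then $l^*-l_n\le C\theta^{(1+\sqrt2)^n}$ for some $C>0$ and $\theta\in(0,1)$. The inequality $q^*<1$ holds under (I) with strict inequality, under (II), and under (9).*

*Proof:* All terms with $n\ge1$ are positive. If $q_{n-1}\le q_n$, then $a_n\le c_n$, so $l_n<r_n\le l_{n+1}<r_{n+1}$ and $q_n\le q_{n+1}$. Since $p\ge\mu(2\eta+s)$, we have $\omega(l,r)\ge\mu(l+r+s)$. Hence $l_n$ is bounded and $h_n\le c_n\to0$. The assertions on $q^*$ follow by continuity.

Let $q^*<1$. We have $a_n\le c_n\le h_n/(1-q^*)$, $b_n\le a_n+c_n$ and $h_{n+1}\le2b_n$. So $a_n,b_n,c_n,h_{n+1}$ are all $O(h_n)$. The second entry in the definition of $b_n$ now gives $b_n=O(h_nh_{n-1})$. Thus, for some $M>0$,
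$$h_{n+1}\le\kappa b_nc_n\le M^2h_n^2h_{n-1}.$$
The numbers $u_n=-\log(Mh_n)$ tend to infinity and satisfy $u_{n+1}\ge2u_n+u_{n-1}$. Hence $u_n\ge\delta(1+\sqrt2)^n$ for some $\delta>0$ and all large $n$. Summing the $c_j$ over $j\ge n$ gives the rate.

Under (I), $q^*\le Q(t^*,t^*)=1-\sqrt{(1-p)^2-4\kappa\beta}$. The other two cases follow directly from Lemma 1. ∎

For a triplet in $\mathcal C$ write $F=A_0^{-1}H$ and $[x,y]=A_0^{-1}[x,y;H]$, so that $[x_0,y_0]=I$. The next lemma removes the larger Lipschitz constant from the analysis.

**Lemma 3** *Let $(H,x_0,y_0)\in\mathcal C$. Then $F$ is Fréchet differentiable and, for $x,y,z\in\mathcal D$,*
$$\|F(z)-F(x)-[x,y](z-x)\|\le\kappa\|z-x\|\,\|z-y\|, \tag{10}$$
$$\|F(z)-(z-x_1)\|\le\mu\|z-x_0\|\,\|z-y_0\|, \tag{11}$$
$$\|F'(z)-[x,y]\|\le\kappa(\|z-x\|+\|z-y\|). \tag{12}$$
*Suppose also that $x_1\in\mathcal D$ and, if $p=p_2$ is chosen, that $\overline{\mathcal B}(x_1,\tau)\subseteq\mathcal D$. Then*
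$$\|I-[x,y]\|\le\omega(l,r)\quad\text{whenever }\|x-x_1\|\le l-\eta,\ \|y-x_1\|\le r-\eta. \tag{13}$$

*Proof:* By the defining identity of a divided difference,
$$\begin{aligned}F(z)-F(x)-[x,y](z-x)&=F(z)-F(y)-[x,y](z-y)\\&=([x,z]-[x,y])(z-x)=([z,y]-[x,y])(z-y).\end{aligned}\tag{14}$$
The last two forms give (10) with $k_2$ and with $k_1$, hence with $\kappa$. For $(x,y)=(x_0,y_0)$ they also give it with $k$ and with $k_0$. Since $F(x_0)=x_0-x_1$, this proves (11).

Taking $y=x$ in (10) shows that $F'(x)=[x,x]$. Next put $z=x+tw$ in (10), divide by $t$ and let $t\downarrow0$. Do the same with $z=y+tw$, using the second form in (14). This yields
$$\|F'(x)-[x,y]\|\le\kappa\|x-y\|,\qquad\|F'(y)-[x,y]\|\le\kappa\|x-y\|.$$
If $\kappa=k_1$, then (12) follows by inserting $[z,y]$ between $F'(z)$ and $[x,y]$. If $\kappa=k_2$, insert $[x,z]$ instead.

We claim that $\|F'(x_1)-I\|\le p$. By (12) and condition 4, for $u,v\in\mathcal D$,
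$$\|F'(x_1)-I\|\le\kappa\|x_1-u\|+k_0\|u-x_0\|+\kappa\|x_1-v\|+k\|v-y_0\|.$$
Since $\|x_1-x_0\|\le\eta$ and $\|x_1-y_0\|\le\sigma$, the best choice of $u\in\{x_0,x_1\}$ and $v\in\{y_0,x_1\}$ gives the bound $p_1$.

For $p_2$, let $G(z)=F(z)-(z-x_1)$ and $\|w\|=\tau$. By (10) with $x=y=x_1$, and then by (11),
$$2\|G'(x_1)w\|\le\|G(x_1+w)\|+\|G(x_1-w)\|+2\kappa\tau^2\le2\mu(\eta+\tau)(\sigma+\tau)+2\kappa\tau^2 .$$
Hence $\|G'(x_1)\|\le\beta/\tau+\mu(\eta+\sigma)+(\kappa+\mu)\tau=p_2$, which proves the claim.

In (13), the first entry of $\omega$ comes from condition 4. The second comes from the claim and (12) with $z=x_1$. ∎

Define
$$\varphi(t)=\mu t^2-(1-\mu s)t+\eta .$$
Its divided difference is $\mu(x+y+s)-1$. So the scalar triplet $(\varphi,0,-s)$, with $\mathcal D=\mathbb R$, has $A_0=-1$ and $x_1=\eta$, and it belongs to $\mathcal C$.

**Theorem 1** *Let $(H,x_0,y_0)\in\mathcal C$ and let (7) be admissible, as it is under (I), (II) or (III). Assume $\overline{\mathcal B}(x_1,l^*-\eta)\subseteq\mathcal D$. If $p=p_2$ is chosen, assume also $\overline{\mathcal B}(x_1,\tau)\subseteq\mathcal D$.*

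*(a) The iterates (2) are well defined, lie in $\overline{\mathcal B}(x_1,l^*-\eta)$ for $n\ge1$, and converge to a solution $\rho^*$ of (1). For $n\ge1$,*
$$\|A_0^{-1}H(x_n)\|\le h_n,\quad\|y_n-x_n\|\le a_n,\quad\|x_{n+1}-x_n\|\le c_n,\quad\|\rho^*-x_n\|\le l^*-l_n. \tag{15}$$

*(b) The polynomial $\varphi$ has zeros $0<R_0\le R_1$, and $\|\rho^*-x_0\|\le R_0\le l^*$. Equation (1) has no solution other than $\rho^*$ in $\mathcal D\cap\mathcal B(x_0,R_1)$. On the class $\mathcal C$, the radius $R_0$ cannot be decreased and $R_1$ cannot be increased.*

*Proof:* (a) Write $B_n=[x_n,y_n]$. We prove by induction on $n\ge1$ that
$$\|x_n-x_1\|\le l_n-\eta,\qquad\|F(x_n)\|\le h_n,\qquad\|I-B_{n-1}\|\le q_{n-1},$$
and, for $n\ge2$, that $\|x_n-x_{n-1}\|\le c_{n-1}$ and $\|x_n-y_{n-1}\|\le b_{n-1}$. For $n=1$ this follows from (11) and $B_0=I$.

Assume it for $n$. The Banach lemma gives $\|y_n-x_n\|\le a_n$, so $\|y_n-x_1\|\le r_n-\eta$ and $y_n\in\mathcal D$. By (13), $\|I-B_n\|\le q_n<1$. Hence $x_{n+1}$ is defined, $\|x_{n+1}-x_n\|\le c_n$, and $\|x_{n+1}-x_1\|\le l_{n+1}-\eta$.

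From $B_n(x_{n+1}-x_n)=-F(x_n)=B_{n-1}(y_n-x_n)$ we obtain
$$\begin{aligned}x_{n+1}-y_n&=(I-B_n)(x_{n+1}-x_n)-(I-B_{n-1})(y_n-x_n)\\&=B_n^{-1}(B_{n-1}-B_n)(y_n-x_n).\end{aligned}$$
For $n\ge2$, (12) gives
$$\|B_n-B_{n-1}\|\le\|B_n-F'(x_n)\|+\|F'(x_n)-B_{n-1}\|\le\kappa(a_n+c_{n-1}+b_{n-1}).$$
The two expressions for $x_{n+1}-y_n$ therefore yield $\|x_{n+1}-y_n\|\le b_n$. For $n=1$ only the first is needed.

By (2) and (14),
$$F(x_{n+1})=F(x_{n+1})-F(x_n)-B_n(x_{n+1}-x_n)=([x_{n+1},y_n]-B_n)(x_{n+1}-y_n).$$
Its norm is at most $\kappa c_nb_n$ by (10), and at most $(\omega(l_{n+1},r_n)+q_n)b_n$ by (13). Thus $\|F(x_{n+1})\|\le h_{n+1}$, which completes the induction.

By Lemma 2, $x_n$ and $y_n$ converge to a common limit $\rho^*$ in the closed ball, and (15) holds. Since $F$ is continuous and $h_n\to0$, we have $F(\rho^*)=0$.

(b) Apply (a) to $(\varphi,0,-s)$, and call its iterates $x_n',y_n'$. They converge to a zero of $\varphi$ not exceeding $l^*$. Since $\mu(2l^*+s)\le1$, both zeros are positive and
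$$\lim x'_n=R_0\le l^*\le\frac{1-\mu s}{2\mu}=\frac{R_0+R_1}2. \tag{16}$$

We next show that
$$\omega(R_0,R_0)<1\quad\text{if }R_0<R_1. \tag{17}$$
If $R_0<l^*$, this follows from $q^*\le1$ and the strict monotonicity of $\omega$. If $R_0=l^*$, then $\sum_{n\ge1}(x'_{n+1}-x'_n)=\sum_{n\ge1} c_n$, so (15) forces $x'_{n+1}-x'_n=c_n$ for all $n\ge1$. Consequently
$$|[x'_n,y'_n;\varphi]|\,c_n=|\varphi(x'_n)|\le h_n=(1-q_n)c_n .$$
In the limit, $0<|\varphi'(R_0)|\le1-q^*$. This proves (17).

Let $z\in\mathcal D$ solve (1), and put $t=\|z-x_0\|$. By (11), $\|z-x_1\|\le\mu t(t+s)$. Hence $t\le\eta+\mu t(t+s)$, that is, $\varphi(t)\ge0$. So $t\le R_0$ or $t\ge R_1$.

For $z=\rho^*$ we have $t\le l^*$. By (16) it follows that $\|\rho^*-x_0\|\le R_0$, and then $\|\rho^*-x_1\|\le\mu R_0(R_0+s)=R_0-\eta$. Likewise any solution $z$ with $t<R_1$ satisfies $\|z-x_1\|\le R_0-\eta$, with strict inequality if $R_0=R_1$. By (13),
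$$\|I-[\rho^*,z]\|\le\omega(R_0,\eta+\|z-x_1\|)<1 .$$
The last step uses (17) if $R_0<R_1$, and strict monotonicity together with $q^*\le1$ if $R_0=R_1$. Since $[\rho^*,z](\rho^*-z)=0$, we get $z=\rho^*$.

Finally, the triplet $(\varphi,0,-s)$ has its solutions at distances exactly $R_0$ and $R_1$ from $x_0$. So $R_0$ cannot be decreased, and $R_1$ cannot be increased if $R_0<R_1$. If $R_0=R_1$, use instead the function $\varphi_0$ equal to $\varphi$ on $(-\infty,R_0]$ and to $0$ on $[R_0,\infty)$. We have $1+\varphi_0'(t)=\min\{\mu(2t+s),1\}$, which is $2\mu$-Lipschitz and lies between $0$ and $\mu(2t+s)$ for $t\ge -s/2$. Condition 5 follows by integration.

For condition 4, put $m(x,y)=1+[x,y;\varphi_0]$. Then $m(x,y)\le\mu(x+y+s)$. Since $m$ is nondecreasing in each variable, also
$$m(x,y)\ge m(\min\{x,0\},\min\{y,-s\})\ge-\mu|x|-\mu|y+s|.$$
Thus $(\varphi_0,0,-s)\in\mathcal C$, and every point of $[R_1,\infty)$ is a solution. ∎

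**Remark 1** Theorem 1 contains [1, Theorem 1]. Assume (9) and $\overline{\mathcal B}(x_0,\tilde l^*)\subseteq\mathcal D$, where $\tilde l^*=\lim\tilde l_n$; this inclusion is used tacitly in [1]. With $p=p_1$, Lemma 1(III) gives $l^*\le\tilde l^*$. So Theorem 1 applies, and the bounds (15) do not exceed those of [1]. A uniqueness radius $R$ in [1] satisfies $k_0\tilde l^*+k(R+s)<1$. Hence $\mu(R_0+R+s)<1=\mu(R_0+R_1+s)$, that is, $R<R_1$.

The bounds (15) then have R-order at least $1+\sqrt2$ by Lemma 2. Those of [1] have order at most $2$, because $\tilde h_{n+1}\ge k_1\tilde h_n^2$.

**Remark 2** Convexity of $\mathcal D$ was not used. The constants may therefore be computed on any open subset that contains $x_0$, $y_0$ and the balls of Theorem 1, in the spirit of [7].

## 3 Analysis of optimality of the convergence conditions

We say that a class *contains a counterexample* if it has a member with $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$ for which either (1) has no solution, or $A_1=0$ while $H(x_1)\ne0$. In both cases (2) cannot produce a solution. We shall use the equivalence
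$$\mu s+2\sqrt{\mu\eta}\le1\iff\mu(\sqrt\eta+\sqrt\sigma)^2\le1, \tag{18}$$
both sides of which say that $\sqrt{\mu\sigma}\le1-\sqrt{\mu\eta}$.

**Lemma 4** *The class $\mathcal C$ contains a counterexample in each of the following cases:*

*(i) $\mu(\sqrt\eta+\sqrt\sigma)^2>1$;*

*(ii) $\kappa\beta\ge1$ and $\gamma\ge\frac54$.*

*Proof:* (i) Let $s'=\min\{s,1/\mu\}$. By (18), $(1-\mu s')^2<4\mu\eta$. Thus $\mu t^2-(1-\mu s')t+\eta$ has no real zero. With $x_0=0$ and $y_0=-s'$ it belongs to $\mathcal C$.

(ii) We may assume that (i) fails. Then $\mu\sigma\le1$, so $\beta\le\eta\le\sigma$. Let $\psi$ be the continuous function that equals $1$ on $[-\frac14,0]$, vanishes outside $[-\frac34,\frac12]$, and is affine on the two remaining intervals. It is $2$-Lipschitz, and $\int_0^\infty\psi=\frac14$. Take
$$H(x)=x-\eta-\beta\int_{(\eta-x)/\beta}^\infty\psi(t)\,dt,\qquad x_0=0,\quad y_0=-s.$$
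With $x=\eta-\beta u$ and $y=\eta-\beta v$,
$$[x,y;H]=1-M(u,v),\qquad M(u,v)=\int_0^1\psi(u+\theta(v-u))\,d\theta .$$
The starting points correspond to $u,v\ge1$, so $A_0=1$ and $H(x_0)=-\eta$. It follows that
$$x_1=\eta,\qquad H(x_1)=-\beta/4,\qquad y_1=\eta+\beta/4,\qquad A_1=1-M(0,-\tfrac14)=0.$$
The function $M$ is $1$-Lipschitz in each variable and $1/\beta\le\kappa$, so condition 5 holds. It remains to verify condition 4, which reads
$$M(u,v)\le k_0|\eta-\beta u|+k|\sigma-\beta v|. \tag{19}$$

Let $\chi(t)=\frac54-t$ for $0\le t\le\frac14$, and $\chi(t)=1/(t+\frac34)$ for $t\ge\frac14$. This function is convex and decreasing, and $1/(1+t)\le\chi(t)\le1/t$. With $t_+=\max\{t,0\}$, we claim that
$$M(u,v)\le(1-u_+)_+\,\chi(v_+)\qquad(u\le v). \tag{20}$$
There are four cases.

- If $u\le0$ and $v\le\frac14$, then $M\le1\le\chi(v_+)$.
- If $u\le0$ and $v>\frac14$, then $M\le\big(\frac14+\min\{|u|,\frac34\}\big)/(v+|u|)$. This quotient is largest at $|u|=\frac34$, where it equals $\chi(v)$.
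- If $u\ge\frac12$, then $M=0$.
- Let $0<u<\frac12$. For $v\le\frac12$ we have $M=1-u-v\le(1-u)(1-v)$, so $(1+v)M\le1-u$. For $v\ge\frac12$, the quantity $(1+v)M=(\frac12-u)^2(1+v)/(v-u)$ decreases with $v$, so the same bound persists.

This proves (20).

Put $V=\sigma/\beta$ and $L(t)=k_0\eta+k\sigma(1-t/V)_+$. The function $L$ is affine on $[0,V]$ and constant afterwards. Moreover
$$L(0)=\gamma\ge\chi(0),\qquad L(V)=k_0\eta\ge\mu\eta=1/V\ge\chi(V).$$
Since $\chi$ is convex and decreasing, $L\ge\chi$ on $[0,\infty)$. Since $\beta\le\eta$, we have $|\eta-\beta u|\ge\eta(1-u_+)_+$. Hence the right side of (19) is at least $(1-u_+)_+L(v_+)$, and (20) gives (19) for $u\le v$.

For $v\le u$, interchange $(k_0,\eta,u)$ and $(k,\sigma,v)$. The same argument applies, because $M$ is symmetric, $\beta\le\sigma$, and $k\sigma\ge\mu\sigma=\beta/\eta$. ∎

**Theorem 2** *Let $p=\min\{p_1,p_2\}$ and $\lambda=\min\{5,\kappa/\mu\}$. If $(\eta,s)$ satisfies neither (I) nor (II), then $\mathcal C(k,k_0,k_1,k_2,\lambda\eta,\lambda s)$ contains a counterexample.*

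*Proof:* Put $\alpha=\mu(\sqrt\eta+\sqrt\sigma)^2$. Passing from $(\eta,s)$ to $(\lambda\eta,\lambda s)$ multiplies each of $\alpha$, $\sqrt{\kappa\beta}$ and $\gamma$ by $\lambda$.

Suppose $\lambda=\kappa/\mu$. Since (I) fails,
$$1<p_1+2\sqrt{\kappa\beta}\le\kappa(\eta+\sigma)+2\kappa\sqrt{\eta\sigma}=\lambda\alpha,$$
and Lemma 4(i) applies.

Suppose $\lambda=5$. If $\alpha>\frac15$, Lemma 4(i) applies again. Otherwise
$$p_2\le\mu(\eta+\sigma)+2\sqrt{\mu\beta}+2\sqrt{\kappa\beta}=\alpha+2\sqrt{\kappa\beta}\le\tfrac15+2\sqrt{\kappa\beta}.$$
The failure of (I) then gives $5\sqrt{\kappa\beta}>1$, and the failure of (II) gives $5\gamma>\frac54$. So Lemma 4(ii) applies. ∎

The next statement covers, in particular, the case $k_0=k_1$, $k=k_2$, in which only condition 5 is known. For $k_1=k_2$ it reduces to the result of [5].

**Corollary 1** *Let $\min\{k_1,k_2\}\le\min\{k_0,k\}$. The method (2) is well defined and converges to a solution for every triplet of $\mathcal C$ with $\overline{\mathcal B}(x_1,\sqrt{\eta\sigma})\subseteq\mathcal D$ if and only if*
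$$\min\{k_1,k_2\}\,s+2\sqrt{\min\{k_1,k_2\}\,\eta}\le1 .$$
*In that case, with $p=p_1$, the triplet $(\varphi,0,-s)$ attains all the bounds (15) for every $n$.*

*Proof:* Here $\mu=\kappa$, $\lambda=1$, $p_1=\kappa(\eta+\sigma)\le p_2$ and $\beta/\kappa=\eta\sigma$. By (18), the stated inequality is (I). It is sufficient by Theorem 1 and necessary by Lemma 4(i).

The polynomial $f$ in the proof of Lemma 1 now equals $\varphi$, so $\bar l_n,\bar r_n$ are the iterates of $(\varphi,0,-s)$. Theorem 1 gives $\bar h_n\le h_n$, $\bar a_n\le a_n$ and $\bar c_n\le c_n$. The proof of Lemma 1 gives the reverse inequalities. Summing the $c_n$ gives equality in the last bound of (15). ∎

**Corollary 2** *Let $s=0$ and $\Lambda=\min\{k_0+k,\sqrt{\kappa\mu}\}$. If $\Lambda\eta\le\frac17$, then (II) holds, or (I) holds with $p=p_2$. If $\Lambda\eta\ge\frac54$, then $\mathcal C$ contains a counterexample.*

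*Proof:* Here $\gamma=(k_0+k)\eta$ and $\sqrt{\kappa\beta}=\sqrt{\kappa\mu}\,\eta$. Since $\mu\le\kappa$,
$$p_2+2\sqrt{\kappa\beta}\le(4+2\sqrt2)\sqrt{\kappa\mu}\,\eta\le7\sqrt{\kappa\mu}\,\eta.$$
This gives the first assertion. The second is Lemma 4(ii). ∎

## 4 Numerical Examples

**Example 1** Table 1 compares the permitted ranges of $\eta$ for $s=0$. The first row uses the constants of [1, Example 1]. The column for [1] is an upper bound on the values allowed by (9). It comes from $(1-\xi)/(k_0+k)$ in the first row and from $1/(k_1+k_2)$ in the others. Condition (3) is used with $K=\max\{k_1,k_2\}$.

**Table 1** Ranges of $\eta$ for $s=0$

| $(k_0,k,k_1,k_2)$ | [1], below | (3), up to | Theorem 1, up to | Counterexample beyond |
|---|---|---|---|---|
| $(6,3,8,4)$ | $0.035$ | $1/32$ | $0.0717$ by (I), $p=p_1$ | $1/12$ |
| $(1,100,1,100)$ | $0.01$ | $0.0025$ | $1/4$ by (I), $p=p_1$ | $1/4$ |
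| $(1,10^4,10^4,10^4)$ | $5\cdot10^{-5}$ | $2.5\cdot10^{-5}$ | $0.00248$ by (I), $p=p_2$ | $0.01$ |
| $(1,1,10^4,10^4)$ | $5\cdot10^{-5}$ | $2.5\cdot10^{-5}$ | $1/8$ by (II) | $1/4$ |

In each of the last three rows, the gain over both earlier conditions tends to infinity as the large constants grow.

**Example 2** The best constants $k_1,k_2$ of a divided difference can be very far apart. Regard $\mathbb C$ as a real Banach space, let $\mathcal D$ be the open unit disc, and take $x_0=y_0=0$. For $N>1$ put
$$H(z)=z-\eta-\tfrac12z^2,\qquad [x,y;H]w=\Big(1-\frac{x+y}2\Big)w+\tfrac12\sin(N\operatorname{Re}y)\operatorname{Im}\big((\bar x-\bar y)w\big).$$
The last term vanishes for $w=x-y$, so this is a divided difference, and $A_0=I$. We may take $k_0=k=k_1=1$. Differentiating in the real direction at $y=0$ shows that necessarily $k_2\ge(N-1)/2$. Thus (9) requires $\eta<2/(N+1)$. Corollary 1 gives convergence for all $\eta\le\frac14$, whatever the value of $N$.

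**Example 3** For a discretization of $\Delta u=u^3$, the constants reported in [1, Example 3] are $s=0.1$, $\eta=1.0425$, $k=0.1084$, $k_0=0.2169$, $k_1=0.2410$ and $k_2=0.1205$. They give $p_1+2\sqrt{\kappa\beta}\approx0.499$, so (I) holds. Table 2 lists the step bounds, both computed from these constants.

**Table 2** Bounds for $\|x_{n+1}-x_n\|$

| $n$ | $c_n$ from (7) | $\tilde c_n$ from (8) |
|---|---|---|
| 1 | $1.8\cdot10^{-1}$ | $4.0\cdot10^{-1}$ |
| 2 | $1.4\cdot10^{-3}$ | $9.7\cdot10^{-2}$ |
| 3 | $1.2\cdot10^{-8}$ | $6.5\cdot10^{-3}$ |
| 4 | $6.1\cdot10^{-21}$ | $3.1\cdot10^{-5}$ |

The existence radius falls from about $1.54$ to $R_0\approx1.22$. The uniqueness radius rises from about $6.04$ to $R_1\approx7.91$.

## 5 Conclusions

The semilocal theory of the double step Secant method needs Lipschitz continuity of the divided difference in only one argument. When the domain contains the stated balls, Theorem 1 extends the theorem of [1], with finer error bounds and optimal radii of existence and uniqueness. Conditions (I) and (II) determine the region of guaranteed convergence in the $(\eta,s)$-plane up to the factor $\min\{5,\kappa/\mu\}$, and hence exactly when $\kappa=\mu$. For $\mu<\kappa$ the exact boundary of this region is not determined here, and the factor five is not claimed to be the smallest possible.
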